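# Cost Sharing for Cooperative Cuts: A Short Proof of the Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative cut minimizes a monotone submodular cost on the edges of a graph. Jegelka and Bilmes bounded the factor that is lost when this cost is replaced by the sum of the single-edge costs. We derive their bound from one charging argument: the edges of a cut arrive in random order, and each pays its marginal cost. An edge pays in full if it comes first, and at least a fixed fraction otherwise. The weighted average of these two rates is the reciprocal of the approximation factor. The same argument gives the sharper bound of Iyer, Jegelka and Bilmes in terms of average curvature.

## 1 Introduction

Minimum cuts are a standard tool for separating an object from the background of an image [1]. Because edge weights add up, they penalize long boundaries. Jegelka and Bilmes [2, 3] therefore let similar edges share a discount, expressed by a monotone submodular cost $f$. The resulting problem is hard even to approximate [4]. Their algorithm solves a sequence of ordinary minimum cuts, and its guarantee [2, Lemma 1] is that the first of these is already within a factor

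$$\frac{k}{1+(k-1)\nu}$$

of the optimum. Here $k$ is the size of an optimal cut, and $\nu\in[0,1]$ measures how much of an edge's cost survives the discount in that cut. Iyer, Jegelka and Bilmes [5, 6] extended the bound to other constraints and sharpened it via curvature.

The proofs in [2, 6] are short, but indirect. They first bound the optimal cost in terms of one distinguished edge. They must then remove that edge from the bound, either by an extremal choice and a second estimate, or by a double summation.

In this report, we ask instead what each edge pays when the cost of the cut is shared by Shapley's random-order rule [7]. The proof amounts to reading the reciprocal of the factor as an expectation:

$$\frac{1+(k-1)\nu}{k}\;=\;\underbrace{\frac1k}_{\text{edge is first}}\cdot\,1\;+\;\underbrace{\frac{k-1}{k}}_{\text{edge is not first}}\cdot\,\nu .$$

Both the bounds and the sharing rule are known. Our contribution is the shorter derivation, which uses only the definition of submodularity and linearity of expectation. After fixing notation, we recall the problem, give the proof, and compare it with earlier arguments.

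### 1.1 Preliminaries and notation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite graph and $f:2^{\mathcal E}\to\mathbb R_+$ a cost on sets of edges. We write $f(e)$ for $f(\{e\})$, and

$$\rho_e(B)=f(B\cup\{e\})-f(B)$$

for the *marginal cost* of $e$ given $B$. The function $f$ is *normalized* if $f(\emptyset)=0$, and *monotone* if all marginal costs are nonnegative. It is *submodular* if

$$\rho_e(B)\ \ge\ \rho_e(C)\qquad\text{whenever } B\subseteq C\subseteq\mathcal E\setminus\{e\}. \tag{1}$$

Cuts are sets of edges. They may be $(s,t)$ cuts or global cuts; the proof works for any family of feasible sets.

## 2 Cooperative costs and the modular bound

**Definition 1** (Cooperative cut [2]). *For a submodular cost $f$, a minimum cooperative cut is a cut $A$ for which $f(A)$ is smallest.*

Throughout, $f$ is the whole objective. For the segmentation energy $E_c$ of [2], it thus includes the additive cost of the terminal edges.

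Started from the empty reference set, the algorithm of [2] first computes an ordinary minimum cut $A_\emptyset$ for the modular cost

$$h_\emptyset(A)=\sum_{e\in A}f(e).$$

It accepts a later cut only if $f$ does not increase. Any upper bound on $f(A_\emptyset)$ therefore also holds for its output.

## 3 Approximation guarantee

The following is Lemma 1 of [2], for an arbitrary comparison cut.

**Lemma 1.** *Let $f$ be normalized, monotone and submodular, and let $A_\emptyset$ minimize $h_\emptyset$ over all cuts. Let $A^*$ be any cut with $h_\emptyset(A^*)>0$, for instance an optimal one, and put*

$$k=|A^*|,\qquad \nu=\frac{\min_{e\in A^*}\rho_e(A^*\setminus\{e\})}{\max_{e\in A^*}f(e)} .$$

*Then*

$$f(A_\emptyset)\ \le\ \frac{k}{1+(k-1)\nu}\,f(A^*).$$

*Proof.* Let the edges of a set $A$ arrive in uniformly random order, and charge each edge its marginal cost given the earlier ones. The charges telescope to $f(A)$. By (1), the charge of $e$ lies between $\rho_e(A\setminus\{e\})$ and $f(e)$. In particular, $f(A)\le h_\emptyset(A)$.

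Now take $A=A^*$. With probability $1/k$, the edge $e$ comes first and pays $f(e)$. Otherwise it pays at least $\rho_e(A^*\setminus\{e\})\ge\nu f(e)$. Its expected charge is thus at least $p\,f(e)$, where $p=\frac1k+\frac{k-1}{k}\nu$. Summing over the edges gives the first inequality in

$$f(A^*)\ \ge\ p\,h_\emptyset(A^*)\ \ge\ p\,h_\emptyset(A_\emptyset)\ \ge\ p\,f(A_\emptyset). \qquad\square$$

The condition $h_\emptyset(A^*)>0$ only ensures that $\nu$ is defined. If it fails, then $f(A_\emptyset)\le h_\emptyset(A_\emptyset)\le h_\emptyset(A^*)=0$, and $A_\emptyset$ is optimal.

Normalization is implicit in [2], but it is not essential. If $f(\emptyset)>0$, the modular bound defined there reads $h_\emptyset(A)=f(\emptyset)+\sum_{e\in A}\rho_e(\emptyset)$, and the charges add up to $f(A)-f(\emptyset)$. Each charge is at most $\rho_e(\emptyset)$, and in $A^*$ its expectation is at least $p\,\rho_e(\emptyset)$. Since $f(\emptyset)\ge p\,f(\emptyset)$, the last display holds unchanged.

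### 3.1 Average curvature

The refinement in [6, Lemma 3.1] needs no further idea. Under the assumptions of Lemma 1, omit the estimate $\rho_e(A^*\setminus\{e\})\ge\nu f(e)$ from the proof. Summing the expected charges then gives

$$f(A^*)\ \ge\ \sum_{e\in A^*}\Big(\frac1k f(e)+\frac{k-1}{k}\rho_e(A^*\setminus\{e\})\Big)\ =\ \frac{1+(k-1)\bar\nu}{k}\,h_\emptyset(A^*), \tag{2}$$

where

$$\bar\nu=\frac{\sum_{e\in A^*}\rho_e(A^*\setminus\{e\})}{\sum_{e\in A^*}f(e)}\ \ge\ \nu .$$

Hence Lemma 1 holds with $\bar\nu$ in place of $\nu$. The number $1-\bar\nu$ is the average curvature $\hat\kappa_f(A^*)$ of [6].

## 4 Discussion

### 4.1 Earlier proofs

The two most direct proofs we know are those of [2, Lemma 1] and [6, Lemma 3.1]. Like ours, they yield the guarantee through $f(A_\emptyset)\le h_\emptyset(A_\emptyset)\le h_\emptyset(A^*)$. Both also use the auxiliary inequality

$$f(A^*)\ \ge\ f(e')+\sum_{e\in A^*\setminus\{e'\}}\rho_e(A^*\setminus\{e\}),\qquad e'\in A^*. \tag{3}$$

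They take both (3) and $f\le h_\emptyset$ as known consequences of submodularity. Written out, each needs a telescoping sum. The proofs then continue as follows.

- Jegelka and Bilmes [2] choose $e'$ to be a most expensive edge. They bound the sum in (3) using its smallest term, solve for $f(e')$, and insert the result into a second estimate, $h_\emptyset(A^*)\le k f(e')$.
- Iyer, Jegelka and Bilmes [6] add up (3) over all $e'$. They evaluate the double sum, substitute the curvature, and collect the multiples of $h_\emptyset(A^*)$.

A third proof [5, Theorem 5.9], for total curvature, combines an inequality from other work with a most expensive element and the monotonicity of a rational function.

The proof in Section 3 dispenses with (3) and with the steps that follow it. Its only device is the charging scheme that is needed anyway for $f\le h_\emptyset$. Once the order is random, the factor can be read off from the charge of a single edge, and nothing remains to be solved for.

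The closest argument is that of [6]. If our expected total charge is evaluated by conditioning on the first edge, one recovers their sum of the inequalities (3), divided by $k$. The simplification comes from evaluating this average one edge at a time. As the earlier proofs are themselves short, the saving is a matter of a few steps.

### 4.2 Related ideas

The expected charge of an edge is its Shapley value [7] in the cost game $f$ restricted to $A^*$. Marginal charges along an ordering are also central to Shapley's work on convex games [8], and Shapley shares of submodular costs have been studied in network games [9]. The observation that one of $k$ players arrives first with probability $1/k$, and then pays its stand-alone cost, is standard in cost sharing.

Balkanski, Syed and Vassilvitskii [10] use curvature to approximate Shapley values. Guo, Wu and Yiu [11, Section 11.2] bound the shares in submodular games using solo values and removal losses, which are our $f(e)$ and $\rho_e(A^*\setminus\{e\})$. We accordingly claim no novelty for the estimate on an individual share. Jegelka and Bilmes [2] point to cooperative games as motivation for their model, but do not share costs in their analysis.

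## 5 Conclusion

For monotone submodular edge costs, the approximation guarantee for cooperative cuts and its average-curvature refinement both follow from charging marginal costs in a random order. The argument also explains the denominator $1+(k-1)\nu$. Of the $k$ equally likely positions of an edge, one carries the full price, and each of the other $k-1$ carries at least a fraction $\nu$ of it.
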